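\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\free}{\mathrm{free}}

\title{Associative Memory at Linear Width: A Sharp Threshold for\\ Autoencoders with Mixtures of Nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An autoencoder that interpolates its training examples often turns them into attractors, so that iterating the network recovers an example from a corrupted copy. Published proofs of this effect concern a single example or an infinitely wide network, and do not say how many examples a network of given width can hold. We answer this question exactly for a trained decoder on a random encoder whose neurons are a mixture of even nonlinearities and linear units. The data are $n$ random unit vectors in dimension $d$, with $n$ polynomially larger than $d$, and the width is proportional to $n$. The rescaled Jacobian at every training example obeys a circular law with no outliers and an explicit radius $\rho$. If $\rho<1$, every example is an attractor and corrects all perturbations of inverse polylogarithmic size. If $\rho>1$, no example is an attractor. For a ReLU network with mirrored encoder weights, the transition occurs at width $\frac{4(\pi-1)}{\pi-2}n\approx7.5n$. Over all mixtures in our class, the supremum of the capacity is one example per three nonlinear neurons.
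\end{abstract}

\section{Introduction}
Large neural networks routinely fit their training data exactly, and they can retain enough about those data for individual examples to be read back out. A particularly direct instance was found by Radhakrishnan, Belkin and Uhler~\cite{RBU}. They trained overparameterized autoencoders to reproduce a set of images, and observed that the images became attractors of the learned map. Repeatedly applying the network to a damaged image returned the original. Ordinary training had produced an associative memory in the sense of Hopfield~\cite{Hopfield}, with no energy function.

The training objective does not explain this. Zero loss makes each example a fixed point, but says nothing about the derivative there, whereas linear stability constrains every eigenvalue of the Jacobian. The paper~\cite{RBU} proved stability for one training example and left the case of many examples open. Its experiments also show that the number of attractors depends on the size of the network, and that a width comparable to the number of examples can suffice. An infinite-width theory cannot describe this dependence.

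In this work, we solve the problem for a class of shallow autoencoders whose width is proportional to the number of examples. The encoder is random, and the decoder is trained by gradient descent from a small initialization. At this width the empirical kernel is far from its expectation, and its fluctuations decide whether the examples are stable. We compute the spectrum of the trained Jacobians and obtain the storage capacity, including its constant.

\subsection{Our contributions}
Our main result is a sharp criterion for all $n$ training examples to be attractors of an autoencoder of width $O(n)$. It holds for $d^{1+\delta}\le n\le d^{2-\delta}$, and for any larger power of $d$ if the nonlinearities are chosen suitably. In more detail, we prove the following.
\begin{itemize}
\item The rescaled Jacobians satisfy a circular law without outliers, simultaneously at all examples. The radius is given by one scalar equation in the distribution of activation functions.
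\item Throughout the stable phase, each example attracts a ball of radius $(\log d)^{-C}$, with geometric convergence.
\item Linear neurons do not move the threshold. This gives the exact threshold for ReLU networks with mirrored weights. These networks store all their examples while approximating the identity uniformly on the sphere.
\item The capacities of different kinds of neurons add when their mean squared slopes are equal, and no other choice of amplitudes does better. For unbalanced mixtures, increasing the width can destroy every stored attractor.
\end{itemize}

\subsection{Related Work}
After the single-example theorem of~\cite{RBU}, Jiang and Pehlevan~\cite{JP} analyzed sigmoid autoencoders in the neural tangent kernel limit. For several examples, they obtain attractors at infinite width as the input norm becomes large. The paper~\cite{BSSSS} studies fixed points of untrained random autoencoders. Closest to our formula is the work of Cohen and Lengyel~\cite{CL}, who found an all-or-none stability transition for minimum-norm weights in a recurrent network with no hidden layer and at most $d$ patterns. They approximate the Jacobian by a Gaussian surrogate, and the factor $\alpha/(1-\alpha)$ of Eq.~\eqref{eq:single} also appears in their calculation. The pseudoinverse rule for Hopfield networks was analyzed in~\cite{KS}. Dense associative memories~\cite{KH} store more than $d$ patterns through a designed energy, which can be approximated with random features~\cite{Hoover}.

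Adlam, Levinson and Pennington~\cite{ALP} described a mixture of nonlinearities by a random parameter $b$ in $f(\cdot\,;b)$, and derived a self-consistent equation for the feature matrix when all dimensions are proportional. Eq.~\eqref{eq:s} is the ridgeless form of their equation for neurons with no linear component. We rederive it for $n\gg d$, following them in conditioning on $b$ and following~\cite{LLC} in using Lipschitz concentration. Kernel approximations of the kind in Lem.~\ref{lem:kernel} appear in~\cite{GMMM}.

Our spectral analysis uses the comparison theorems of~\cite{BBvH,BvH}, which have been applied to other non-Hermitian models in~\cite{Han}. The use of a small Gaussian perturbation to control a non-normal spectrum comes from~\cite{Sniady,GWZ}. Mirrored ReLU units were proposed in~\cite{CReLU}.

\section{Preliminaries}
Let $X\in\R^{d\times n}$ have independent columns $x_1,\dots,x_n$, uniform on the unit sphere. The encoder has $N$ nonlinear neurons. Their weights $w_a\sim\mathcal N(0,I_d)$ form the rows of $W$, and their types $b_a$ are drawn from a fixed distribution. All these variables are independent. The nonlinear features are
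\[
\phi(x)=\frac1{\sqrt N}\big(f(w_a\cdot x;b_a)\big)_{a\le N},\qquad \Phi=[\phi(x_1),\dots,\phi(x_n)].
\]
The encoder may also have up to $N$ linear neurons, with weight matrix $V$. We write $\psi(x)=(\phi(x),Vx)$ and $\Psi=[\psi(x_1),\dots,\psi(x_n)]$.

The network is $y(x)=\Theta\psi(x)$. The decoder $\Theta$ starts at $\sigma G$, where $G$ is an independent standard Gaussian matrix, and is trained by gradient descent on $\|\Theta\Psi-X\|_F^2$. If $\Phi$ has full column rank and the step size is small enough, training converges to
\begin{equation}\label{eq:trained}
y(x)=X\Psi^+\psi(x)+\sigma G(I-\Psi\Psi^+)\psi(x),
\end{equation}
where $+$ denotes the pseudoinverse. In particular, $y(x_i)=x_i$.

Retrieval iterates the map $\mathcal R(x)=y(x)/|y(x)|$ on the sphere. For a positively homogeneous network, the normalization does not affect the directions of the iterates. The Jacobian of $\mathcal R$ at $x_i$ is
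\[
J_i=P_i\,\nabla y(x_i)\big|_{x_i^\perp},\qquad P_i=I-x_ix_i^\top .
\]
An \emph{attractor} is an asymptotically stable fixed point of $\mathcal R$. The example $x_i$ is an attractor if the spectral radius of $J_i$ is less than one, and is not an attractor if it exceeds one.

\subsection{Methods for locating non-Hermitian spectra}
The matrices $J_i$ are not symmetric, so approximating them in operator norm does not by itself locate their eigenvalues. We use two standard devices.

The first is \emph{Hermitization}. A square matrix $T$ is studied through
\begin{equation}\label{eq:herm}
H(z)=\begin{pmatrix}0&T-z\\ (T-z)^*&0\end{pmatrix},
\end{equation}
whose eigenvalues are the singular values of $T-z$ and their negatives. A gap around zero excludes eigenvalues of $T$ near $z$, and the gap survives small perturbations. To show that eigenvalues are present, one also needs a lower bound on the least singular value~\cite{BC}.

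The second is comparison with a \emph{free model}. In a sum of small matrices with independent random signs, one replaces the signs by freely independent semicircular variables. Under conditions stated in Sec.~\ref{sec:series}, the resulting operator controls the spectrum of the sum.

\section{Result for the Jacobian}
\subsection{Main theorem}
For $g\sim\mathcal N(0,1)$, define
\[
\nu(b)=\operatorname{Var}_g f(g;b),\qquad \chi(b)=\E_g f'(g;b)^2 .
\]
Let $c_q(b)$ be the coefficients of $f(\cdot\,;b)$ in the orthonormal Hermite basis. We let $d\to\infty$ under the following assumptions, in which $L$ and $\delta>0$ are arbitrary constants.
\begin{enumerate}
\item Each $f(\cdot\,;b)$ is even and $L$-Lipschitz, and its derivative is $L$-Lipschitz on $(0,\infty)$. Also $|f(0;b)|\le L$ and $\nu(b)\ge1/L$.
\item The load $n/N$ converges to $\alpha\in(0,1)$, and $d^{1+\delta}\le n\le d^{\max(2,k)-\delta}$. Here $2k$ is the least positive degree with $\E\,c_{2k}(b)^2>0$.
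\item Either $V=0$, in which case we set $\zeta=0$, or $V$ is a function of $W$ and there is a constant $\zeta>0$ such that $\|V^\top V-\zeta I\|\le d^{-\delta/3}$ with probability $1-d^{-\omega(1)}$.
\item The initialization scale satisfies $0\le\sigma\le N^{-2}$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let $s>0$ be the unique solution of
\begin{equation}\label{eq:s}
\E\,\ell(b)=\alpha,\qquad \ell(b):=\frac{s\nu(b)}{1+s\nu(b)},
\end{equation}
and define
\begin{equation}\label{eq:rho}
\rho^2=s\,\frac{\E[\chi\,\ell(1-\ell)]}{\E[\ell(1-\ell)]},\qquad
\lambda=\frac1{1+\zeta sN/d},\qquad T_i=I+\frac{J_i-I}{\lambda}.
\end{equation}
\begin{enumerate}
\item[(a)] For every $\eta>0$ there is a constant $C$ such that, with probability tending to one, $\|(z-T_i)^{-1}\|\le C$ for all $i\le n$ and all complex $z$ with $|z|\ge\rho+\eta$.
\item[(b)] If also $\sigma\ge d^{-L}$, then the empirical eigenvalue distribution of $T_i$ converges weakly to the uniform distribution on the disc $|z|\le\rho$, in probability and uniformly over $i\le n$.
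\end{enumerate}
\end{theorem}

The proof is in the supplementary material. It uses evenness in two ways. Reversing a training example changes its target but not its nonlinear features. Reversing a preactivation changes the slope of a neuron but not its output. These two families of independent signs reduce $T_i$ to a Rademacher series of rank-one matrices.

\begin{remark}
Every polynomial sample size above $d^{1+\delta}$ is allowed for some activation. A nonzero combination of $k$ cosines with distinct positive frequencies can be chosen to have $c_2=\dots=c_{2k-2}=0$.
\end{remark}

\begin{remark}
The lower bound on $\sigma$ is used only to bound a least singular value, and any inverse power of $d$ suffices. We do not prove part (b) for an initialization that is exactly zero.
\end{remark}

\subsection{Alternate representation and special cases}
The number $\ell(b)$ is the limiting leverage score of a neuron of type $b$. Since $s(1-\ell)=\ell/\nu$, we have
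\begin{equation}\label{eq:alt}
\rho^2=\frac{\E[(\chi/\nu)\,\ell^2]}{\E[\ell(1-\ell)]},\qquad\text{so}\qquad
\rho<1\iff \E\big[(1+\chi/\nu)\,\ell^2\big]<\alpha .
\end{equation}
For a single even activation, $\ell=\alpha$, and therefore
\begin{equation}\label{eq:single}
\rho^2=\frac\chi\nu\cdot\frac{\alpha}{1-\alpha},\qquad \rho<1\iff\alpha<\frac{\nu}{\nu+\chi}.
\end{equation}
The ratio $\chi/\nu$ equals $\pi/(\pi-2)$ for $f(u)=|u|$, and $\omega^2\coth(\omega^2/2)$ for $f(u)=\cos\omega u$.

\section{Implications for memory}
\subsection{Capacity and basins of attraction}
\begin{corollary}\label{cor:capacity}
If $\rho<1$, then with probability tending to one all $n$ examples are attractors. If $\rho>1$ and $\sigma\ge d^{-L}$, then with probability tending to one none is an attractor, and every $J_i$ has at least $cd$ eigenvalues outside the unit disc, for a constant $c>0$.
\end{corollary}
\begin{proof}
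The eigenvalues of $J_i$ are $1-\lambda+\lambda z$, where $z$ is an eigenvalue of $T_i$ and $0<\lambda\le1$. They have modulus less than one if $|z|<1$, and greater than one if $\Re z>1$. Apply Thm.~\ref{thm:main}.
\end{proof}

Linear stability gives no information on the size of a basin. For $f(u)=|u|$, the nearest kink of the network is typically at distance of order $1/(N\sqrt d)$ from an example. The basins are much larger than this.

\begin{theorem}\label{thm:basin}
Suppose $\rho<\rho'<1$. There is a constant $C$ such that, with probability tending to one, for every $i$ and every unit vector $x$ with $|x-x_i|\le(\log d)^{-C}$,
\[
|\mathcal R^t(x)-x_i|\le C\big(1-\lambda(1-\rho')\big)^t\,|x-x_i|\qquad\text{for all }t\ge0 .
\]
Moreover, $\sup_{|x|=1}|y(x)-x|\le\lambda(\log d)^C$.
\end{theorem}

The perturbation may be chosen with full knowledge of the network. Without linear neurons, $\lambda=1$ and retrieval is fast. With linear neurons, $\lambda$ is of order $d/n$. Retrieval is then slower, but the autoencoder reconstructs every unit input with vanishing error while storing the same examples.

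\subsection{ReLU networks with mirrored weights}
\begin{corollary}
Let $d^{1+\delta}\le n\le d^{2-\delta}$ and $d^{-L}\le\sigma\le N^{-2}$. Consider the autoencoder with the $2N$ features $\mathrm{ReLU}(\pm w_a\cdot x)/\sqrt N$, and suppose $2N/n\to\kappa\in(2,\infty)$. With probability tending to one, all examples are attractors if $\kappa>4(\pi-1)/(\pi-2)$, and none is if $\kappa<4(\pi-1)/(\pi-2)$.
\end{corollary}
\begin{proof}
An orthogonal map sends $(\mathrm{ReLU}(u),\mathrm{ReLU}(-u))$ to $(|u|,u)/\sqrt2$. Applying it to the features preserves the law of Eq.~\eqref{eq:trained}. Thus we may take $f(u)=|u|/\sqrt2$, $V=W/\sqrt{2N}$ and $\zeta=1/2$. The claim follows from Cor.~\ref{cor:capacity} and Eq.~\eqref{eq:single}.
\end{proof}
The same reduction applies to softplus, GELU and SiLU, whose odd parts are linear.

\subsection{The capacities of balanced nonlinearities add}
Multiplying $f(\cdot\,;b)$ by a positive amplitude does not change the functions that the network can represent. It does change the interpolant selected by training.

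\begin{corollary}
Let $\alpha_*=\E[\nu/(\nu+\chi)]$, which does not depend on the amplitudes. For every admissible choice of amplitudes, $\rho<1$ implies $\alpha<\alpha_*$. If $\chi(b)\equiv1$, then $\rho<1$ if and only if $\alpha<\alpha_*$. The supremum of $\alpha_*$ over all mixtures is $1/3$.
\end{corollary}
\begin{proof}
By Cauchy--Schwarz, $\alpha^2\le\alpha_*\,\E[(1+\chi/\nu)\ell^2]$. Eq.~\eqref{eq:alt} then gives the first claim. If $\chi\equiv1$, then $\rho^2=s$, and $s=1$ corresponds to $\alpha=\alpha_*$ in Eq.~\eqref{eq:s}. Finally, $\chi=\sum_q qc_q^2\ge2\nu$ for even functions, and $\chi/\nu\to2$ for $\cos\omega u$ as $\omega\to0$.
\end{proof}

For unbalanced mixtures, $\rho$ need not increase with the load. Take $f=|u|$ with probability $0.99$ and $f=M|u|$ with probability $0.01$. As $M\to\infty$, Eq.~\eqref{eq:alt} gives $\rho^2\to0.61\ldots$ at $\alpha=0.1$ and $\rho^2\to2.75\ldots$ at $\alpha=0.005$. For a large fixed $M$, width $10n$ therefore stores every example, while width $200n$ stores none.

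\section{Conclusions}
We determined when a class of random-feature autoencoders of linear width acts as an associative memory. The criterion depends on each nonlinearity only through its variance and its mean squared slope. It separates a phase in which every example can be retrieved from a corrupted copy from a phase in which every example is unstable.

The results concern a frozen encoder, spherical data and $n\gg d$. They do not cover trained encoders, deep networks, or unpaired neurons that combine linear and nonlinear components. It also remains open whether the basins have constant radius throughout the stable phase.

\appendix
\begin{center}\textbf{\large Supplementary Materials}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Outline for the proof}
The proof of Thm.~\ref{thm:main} has three steps. We first describe the pseudoinverse of $\Phi$, by leaving out one neuron or one example (Sec.~\ref{sec:phi}). We then reduce $T_i$ to a Rademacher series and compute its covariance (Sec.~\ref{sec:reduce}). Finally, we locate the spectrum of such a series and transfer the result to $T_i$ (Sec.~\ref{sec:series}). Thm.~\ref{thm:basin} is proved in Sec.~\ref{sec:basin}.

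A recurring difficulty is that errors are multiplied by $X$, whose norm is of order $\sqrt{n/d}$. Sec.~\ref{sec:signs} shows that, for errors which do not depend on the signs of the examples, this costs only logarithms.

\paragraph{Conventions.} An event is \emph{overwhelming} if its probability is $1-d^{-\omega(1)}$. We write $Y\prec u$, or $Y=O_\prec(u)$, if for every $D$ there is a $C$ such that $\|Y\|\le u(\log d)^C$ with probability at least $1-d^{-D}$ for large $d$. We write $Y\approx Y'$ if $Y-Y'\prec d^{-c}$ for some $c>0$. Unmarked matrix norms are operator norms, and constants may change from line to line.

Bounds are uniform in their indices, so they hold simultaneously over polynomially many indices. They are also preserved by averaging polynomially bounded variables: apply Markov's inequality to the fraction of terms that violate the bound.

We compute $s$, $\ell$, $\rho$ and $\lambda$ with $n/N$ in place of its limit. This changes $\rho$ by $o(1)$ and multiplies $T_i-I$ by $1+o(1)$, which affects none of the statements.

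\paragraph{Standard estimates.} We use Gaussian and spherical concentration, and the Hoeffding, bounded differences and Hanson--Wright inequalities~\cite{Vershynin}. In particular, $\|W\|\le2\sqrt N$ with overwhelming probability, and
\begin{equation}\label{eq:basic}
x_i\cdot x_j\prec d^{-1/2}\ \ (i\ne j),\qquad w_a\cdot x_i\prec1,\qquad \frac{|w_a|^2}d\approx1,\qquad \frac dnXX^\top\approx I .
\end{equation}
For bounded iid scalars $h_a$ independent of $W$,
\begin{equation}\label{eq:weighted}
\frac1N\sum_ah_aw_aw_a^\top\approx(\E h_1)I .
\end{equation}
A subscript $S$ selects the neurons or examples in $S$. The Gaussian operator norm bound and a union bound give, with overwhelming probability and for all $S$,
\begin{equation}\label{eq:subsets}
\|W_S\|^2\le C(d+|S|\log d),\qquad d\,\|X_S\|^2\le C(d+|S|\log d).
\end{equation}

We also use the following bounds from~\cite{Tropp}, with all sizes polynomial in $d$. For iid vectors $u_1,\dots,u_m$ with $|u_j|^2\prec M$, truncation and the matrix Chernoff inequality give
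\begin{equation}\label{eq:chernoff}
\sum_ju_ju_j^\top\prec m\,\|\E u_1u_1^\top\|+M .
\end{equation}
If $u_j\in\R^p$, $|u_j|^2\le M$ and $m\,\E u_1u_1^\top\succeq\mu I$, the same sum is at least $\mu I/2$ except with probability $pe^{-\mu/(8M)}$. For fixed matrices $M_j$ and independent uniform signs $\e_j$,
\begin{equation}\label{eq:khintchine}
\Big\|\sum_j\e_jM_j\Big\|^2\prec\Big\|\sum_jM_j^\top M_j\Big\|+\Big\|\sum_jM_jM_j^\top\Big\| .
\end{equation}

\section{Random signs}\label{sec:signs}
\begin{lemma}\label{lem:signs}
Let $U=[u_1,\dots,u_m]$ be a fixed $d\times m$ matrix, with $m\ge d$ polynomial in $d$. Suppose $\|U_S\|\le K_0\le C\sqrt{\log d}$ whenever $|S|\le d$. Let $U_\e=U\diag(\e)$ for independent uniform signs $\e_j$.
\begin{enumerate}
\item[(a)] For all $h\in\R^m$, $\|\sum_jh_ju_ju_j^\top\|\le K_0^2(\|h\|_\infty+\|h\|_1/d)$.
\item[(b)] We have $U_\e\beta\prec|\beta|$ simultaneously over any fixed set of at most $e^{Cd\log d}$ vectors $\beta$. In particular, $U_\e B\prec\|B\|$ for any fixed matrix $B$ with at most $d$ columns.
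\item[(c)] For any fixed matrix $R$, $U_\e RU_\e^\top-\sum_jR_{jj}u_ju_j^\top\prec\|R\|\,\|U\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Sort the $|h_j|$ in decreasing order and split them into blocks of size $d$. The largest entry of each block after the first is at most the average of the preceding block. Sum the bounds for the blocks.

(b) Fix a unit vector $v$, and let $S$ index the $d$ largest values of $|v\cdot u_j|$. These indices contribute at most $K_0|\beta|$ to $v^\top U_\e\beta$. Outside $S$ we have $|v\cdot u_j|\le K_0/\sqrt d$. By Hoeffding's inequality, the remaining sum exceeds $tK_0|\beta|$ with probability at most $2e^{-t^2d/2}$. Take $t=C'\sqrt{\log d}$ and a union bound over $\beta$ and a $1/2$-net of vectors $v$. For the matrix statement, apply this to the image under $B$ of another $1/2$-net.

(c) The difference equals $4\,\E_S[U_{\e,S}R_{S,S^c}U_{\e,S^c}^\top]$, where $S$ is a uniformly random subset. For each $S$, condition on the signs in $S^c$ and apply (b) to $B=R_{S,S^c}U_{\e,S^c}^\top$, padded with zero rows. Then average over $S$.
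\end{proof}

The matrix $\Phi$ is unchanged when any $x_j$ is replaced by $-x_j$. Conditionally on the encoder and the unordered pairs $\{\pm x_j\}$, the signs of the examples are independent and uniform. By Eq.~\eqref{eq:subsets}, the lemma therefore applies with $U_\e=X$ whenever $\beta$, $B$ or $R$ is independent of these signs. In (b) we may also condition on one example $x_i$, since its term contributes at most $|\beta|$.

\section{Structure of the feature matrix}\label{sec:phi}
Let $r_a=(f(w_a\cdot x_j;b_a))_{j\le n}$, so that $K:=\Phi^\top\Phi=N^{-1}\sum_ar_ar_a^\top$. We write $K_{-a}=K-r_ar_a^\top/N$.

\begin{lemma}\label{lem:kernel}
Let $m(b)=c_0(b)^2+c_2(b)^2/d$. Uniformly over almost all $b$,
\begin{equation}\label{eq:kernel}
\E[r_ar_a^\top\mid X,b_a=b]\approx\nu(b)I+m(b)\one\one^\top .
\end{equation}
If $B\succeq0$ is independent of neuron $a$ given $X$, then
\begin{equation}\label{eq:quad}
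\frac{r_a^\top Br_a}N=\nu(b_a)\frac{\tr B}N+m(b_a)\frac{\one^\top B\one}N+O_\prec(d^{-c}\|B\|).
\end{equation}
\end{lemma}
\begin{proof}
The entries on the left of Eq.~\eqref{eq:kernel} are $\sum_qc_q(b)^2(x_i\cdot x_j)^q$. The degrees $q\ge\max(4,2k)$ contribute off-diagonal entries $O_\prec(d^{-\max(2,k)})$. By summing rows, this off-diagonal part has norm $O_\prec(d^{-\delta})$.

Degree two is present only if $k=1$, in which case $n\le d^{2-\delta}$. Write $(x_i\cdot x_j)^2=1/d+\langle v_i,v_j\rangle$, where $v_j=x_jx_j^\top-I/d$ is viewed as a vector. It satisfies $|v_j|^2=1-1/d$ and $\|\E v_jv_j^\top\|\le2/d^2$. Let $\mathcal V$ have columns $v_j$. By Eq.~\eqref{eq:chernoff}, $\mathcal V\prec1$.

Fix $S$ and condition on $\mathcal V_S$. The vectors $\mathcal V_S^\top v_j$, $j\notin S$, are iid, with second moment matrix $O_\prec(d^{-2})$ and squared length $O_\prec(n/d^2)$. Eq.~\eqref{eq:chernoff} gives $\mathcal V_S^\top\mathcal V_{S^c}\prec\sqrt n/d$. Averaging over $S$ shows that $\mathcal V^\top\mathcal V\approx I$, which proves Eq.~\eqref{eq:kernel}.

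Given $X$, $B$ and $b_a$, the function $w_a\mapsto|B^{1/2}r_a|$ is $L\|X\|\|B\|^{1/2}$-Lipschitz and has second moment at most $Cn\|B\|$. By Gaussian concentration, its square differs from its mean by $O_\prec(nd^{-1/2}\|B\|)$. Together with Eq.~\eqref{eq:kernel}, this gives Eq.~\eqref{eq:quad}.
\end{proof}

Put $\bar\nu=\E\nu(b)$, $\bar m=\E m(b)$ and $\bar K=\E[K\mid X]\approx\bar\nu I+\bar m\one\one^\top$. We have $m(b)\le C\bar m$ almost surely, because each of $c_0^2$ and $c_2^2$ is bounded and either vanishes almost surely or has a fixed positive mean. Hence, with overwhelming probability,
\begin{equation}\label{eq:spike}
\|\bar K^{-1}\|\le C,\qquad m(b)\,\one^\top\bar K^{-1}\one\le C .
\end{equation}

\begin{lemma}\label{lem:invert}
For every $a$, $\bar K^{1/2}K_{-a}^{-1}\bar K^{1/2}\prec1$. In particular, $\Phi$ has full column rank with overwhelming probability, and $\Phi^+\prec1$.
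\end{lemma}
\begin{proof}
By symmetry, we may omit neuron $N$. Condition on $X$ and let $z_a=\bar K^{-1/2}r_a/\sqrt N$, so that $\E z_az_a^\top=I/N$. The matrix $\bar K^{-1}$ differs from $I/\bar\nu$ by a bounded rank-one matrix and an error $O_\prec(d^{-c})$. Eqs.~\eqref{eq:quad} and \eqref{eq:spike} therefore give, for independent $B\succeq0$,
\begin{equation}\label{eq:white}
z_a^\top Bz_a=\frac{\nu(b_a)}{\bar\nu}\,\frac{\tr B}N+O_\prec(d^{-c}\|B\|).
\end{equation}
Set $N_1=\lceil(n+N)/2\rceil$, $\gamma=(\log d)^{-2}$, and
\[
S_1=\sum_{a\le N_1}z_az_a^\top,\qquad S_2=\sum_{N_1<a<N}z_az_a^\top .
\]
We show that $S_1$ has few small eigenvalues, and that $S_2$ is bounded below on their eigenspace.

Let $t=N^{-1}\tr(S_1+\gamma)^{-1}$ and $q_a=z_a^\top(S_1-z_az_a^\top+\gamma)^{-1}z_a$. By Eq.~\eqref{eq:white}, $q_a\ge ct-o(1)$ for all $a\le N_1$. The Sherman--Morrison formula gives
\[
\sum_{a\le N_1}\frac{q_a}{1+q_a}=\tr S_1(S_1+\gamma)^{-1}\le n .
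\]
Since $n/N_1$ is bounded away from one, $t\le C$. The span $E$ of the eigenvectors of $S_1$ with eigenvalue at most $\gamma$ thus has dimension at most $2C\gamma N$.

For $a>N_1$, the vector $z_a$ is independent of $E$. By Eq.~\eqref{eq:white}, its projection onto $E$ has squared length at most $C'\gamma$ with overwhelming probability. Truncation at this level changes the second moment by $d^{-\omega(1)}$, since fourth moments are polynomially bounded. The lower Chernoff bound shows that $e^\top S_2e\ge c|e|^2$ for all $e\in E$, except with probability $ne^{-c/\gamma}+d^{-\omega(1)}$. Also $S_2\prec1$ by Eq.~\eqref{eq:chernoff}.

Write a unit vector as $v=e+u$, with $e\in E$ and $u\perp E$. Then
\[
v^\top S_1v\ge\gamma|u|^2,\qquad |S_2^{1/2}v|\ge\sqrt c\,|e|-\|S_2\|^{1/2}|u| .
\]
It follows that $v^\top(S_1+S_2)v\ge c'\gamma/(1+\|S_2\|)$, which proves the lemma.
\end{proof}

Let $\Pi=\Phi\Phi^+$ and $A=X\Phi^+$. Denote the $a$th columns of $\Phi^+$ and $A$ by $p_a$ and $A_a$.

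\begin{lemma}\label{lem:neurons}
Let $\pi(b)=s\,\ell(b)(1-\ell(b))/\E[\ell(1-\ell)]$. Then
\[
\frac{\tr K^{-1}}N\approx s,\qquad \Pi_{aa}\approx\ell(b_a),\qquad |A_a|^2\approx|p_a|^2\approx\pi(b_a),\qquad w_a\cdot A_a\prec1 .
\]
\end{lemma}
\begin{proof}
Let $s_q=N^{-1}\tr K^{-q}$ for $q=1,2$, and apply Eq.~\eqref{eq:quad} with $B=K_{-a}^{-q}$. The term containing $\one$ is $O_\prec(1/N)$, by Lem.~\ref{lem:invert} and Eq.~\eqref{eq:spike}. Interlacing gives $\tr K_{-a}^{-q}-\tr K^{-q}\prec1$. Thus $r_a^\top K_{-a}^{-q}r_a/N\approx\nu(b_a)s_q$. Since $p_a=K^{-1}r_a/\sqrt N$, the Sherman--Morrison formula yields
\[
\Pi_{aa}\approx\frac{s_1\nu(b_a)}{1+s_1\nu(b_a)},\qquad |p_a|^2\approx\frac{s_2\nu(b_a)}{(1+s_1\nu(b_a))^2}.
\]
Consider $F(u)=N^{-1}\sum_au\nu(b_a)/(1+u\nu(b_a))$. It is increasing, with derivative bounded below on bounded intervals. The identity $\tr\Pi=n$ gives $F(s_1)\approx n/N$, and Hoeffding's inequality gives $F(s)\approx n/N$. Hence $s_1\approx s$. The identity $\sum_a|p_a|^2=Ns_1$ then gives $s_2\approx s^2/\E[\ell(1-\ell)]$, so $|p_a|^2\approx\pi(b_a)$.

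The remaining claims use the signs of the examples in $A_a=\sum_j\Phi^+_{ja}x_j$. The difference $|A_a|^2-|p_a|^2$ is an off-diagonal quadratic form in these signs, whose matrix has Frobenius norm $O_\prec(d^{-1/2})$. The product $w_a\cdot A_a$ is a linear form whose coefficient vector has length $O_\prec(1)$. Apply the Hanson--Wright and Hoeffding inequalities.
\end{proof}

\begin{lemma}\label{lem:examples}
We have $\Phi^+_{ja}\prec d^{-1/2}$. If $D$ is a bounded diagonal matrix and $(W,b,D)$ is independent of $X$, then
\begin{equation}\label{eq:iso}
\frac dN\,AD^2A^\top\approx\Big(\frac1N\sum_aD_{aa}^2|p_a|^2\Big)I .
\end{equation}
\end{lemma}
\begin{proof}
Let $\Pi_j^\perp$ project onto the orthogonal complement of the columns of $\Phi$ other than the $j$th, and put $u_j=\Pi_j^\perp\phi(x_j)$. The $j$th row of $\Phi^+$ is $u_j^\top/|u_j|^2$, and $|u_j|^{-2}=(K^{-1})_{jj}\prec1$.

Condition on $(W,b,D)$ with $\|W\|\le2\sqrt N$. On the sphere, $\phi$ is bounded by $3L$ and is $2L$-Lipschitz. Let $\bar\phi$ and $\Omega$ be its mean and covariance. Spherical concentration gives $\|\Omega\|\le C/d$. The projection $\Pi_j^\perp$ annihilates the average of the other columns, so $\Pi_j^\perp\bar\phi\prec n^{-1/2}$. Concentration in $x_j$ now gives
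\[
(u_j)_a\prec d^{-1/2},\qquad |Du_j|^2=\tr(D\Pi_j^\perp\Omega\Pi_j^\perp D)+O_\prec(d^{-1/2}).
\]
The first estimate proves the entrywise bound.

In the second, replacing $\Pi_j^\perp$ by $I-\Pi$ is a rank-one change and alters the trace by $O(1/d)$. Thus $|Du_j|^2$ does not depend on $j$ up to an error $O_\prec(d^{-1/2})$, and the same holds for $|u_j|^2$. The diagonal entries $|Du_j|^2/|u_j|^4$ of $R=\Phi^+D^2(\Phi^+)^\top$ are therefore all $\approx\tr R/n$. Since $AD^2A^\top=XRX^\top$, Lem.~\ref{lem:signs}(c) and Eq.~\eqref{eq:basic} give Eq.~\eqref{eq:iso}.
\end{proof}

\section{Reduction to a Rademacher series}\label{sec:reduce}
\subsection{Removing the linear neurons}
Let $Q=XK^{-1}X^\top=AA^\top$ and $\Lambda=(I+QV^\top V)^{-1}$. By Lems.~\ref{lem:neurons} and \ref{lem:examples}, $(d/N)Q\approx sI$. Assumption 3 then gives $\Lambda/\lambda\approx I$. The identity $X(K+X^\top V^\top VX)^{-1}=\Lambda XK^{-1}$ turns Eq.~\eqref{eq:trained} into
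\begin{equation}\label{eq:split}
y(x)=x+\Lambda\big(A\phi(x)-x\big)+y_0(x),\qquad y_0(x)=\sigma G(I-\Psi\Psi^+)\psi(x).
\end{equation}
The function $y_0$ vanishes at the examples. Its Lipschitz constant is $O_\prec(\sigma\sqrt N)$, which is $O_\prec(\lambda/d)$ because $\lambda\ge cd/N$.

Fix $i$, and write $g_a=w_a\cdot x_i$ and $\Xi=\diag(f'(g_a;b_a))$. Then $\nabla\phi(x_i)=\Xi W/\sqrt N$. The matrix $\Phi^+\Xi W$ is independent of the signs of the other examples, so Lem.~\ref{lem:signs}(b) gives $A\Xi W/\sqrt N\prec1$. Let $W^\circ$ be the restriction of $W$ to $x_i^\perp$. Differentiating Eq.~\eqref{eq:split}, we obtain
\begin{equation}\label{eq:T}
\nabla y(x_i)-I\prec\lambda,\qquad T_i\approx P_iX\Phi^+\Xi W^\circ/\sqrt N .
\end{equation}

\subsection{Separating the slopes from the decoder}
The matrices $\Phi$ and $\Xi$ both depend on $g=(g_a)$. To separate them, write
\[
x_j=t_jx_i+\tau_jx_j^\circ\qquad(j\ne i),
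\]
where $x_j^\circ$ is a unit vector orthogonal to $x_i$, $t_j\prec d^{-1/2}$, and $\tau_j=(1-t_j^2)^{1/2}$. Given $x_i$, the triple $(X^\circ,W^\circ,b)$ is an instance of our model with dimension $d-1$ and $n-1$ examples, and it is independent of $g$. Denote its matrices by $\Phi^\circ$, $\Pi^\circ$ and $A^\circ$. The results of Sec.~\ref{sec:phi} apply to them.

\begin{lemma}\label{lem:decouple}
We have
\begin{gather}
T_i\approx T^\circ:=A^\circ\Xi W^\circ/\sqrt N,\label{eq:To}\\
N^{-1}(W^\circ)^\top\Xi(I-\Pi)\Xi W^\circ\approx\E[\chi(1-\ell)]\,I .\label{eq:transverse}
\end{gather}
\end{lemma}
\begin{proof}
Order the examples so that $i$ is last, and let $\Phi'=[\Phi^\circ,\phi(x_i)]$. We first show that $\Phi\approx\Phi'$.

Given $X$, the rows of $\sqrt N(\Phi-\Phi')$ are iid, and their squared lengths are $O_\prec(n/d)$. For $j,j'\ne i$, their second moment matrix has entries
\[
\sum_q\E[c_q^2]\,\Big((x_j\cdot x_{j'})^q-(x_j\cdot x_{j'}^\circ)^q-(x_j^\circ\cdot x_{j'})^q+(x_j^\circ\cdot x_{j'}^\circ)^q\Big).
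\]
Degree zero cancels. Each degree contributes a positive semidefinite matrix, and the diagonal entries of the total are at most $L^2|x_j-x_j^\circ|^2\prec1/d$. As in Lem.~\ref{lem:kernel}, the degrees $q\ge\max(4,2k)$ have an off-diagonal part of norm $O_\prec(d^{-\delta})$. For $q=2$, with $\theta=x_j^\circ\cdot x_{j'}^\circ$, the bracket equals
\[
t_j^2t_{j'}^2(1+\theta^2)+2t_j\tau_j\,t_{j'}\tau_{j'}\,\theta .
\]
Both terms define matrices of norm $O_\prec(n/d^2)$, the first by summing rows and the second because $\|X^\circ\|^2\prec n/d$. This degree occurs only when $n\le d^{2-\delta}$. Eq.~\eqref{eq:chernoff} now gives $\Phi\approx\Phi'$.

It follows that $\Phi'$ has full column rank and $(\Phi')^+\prec1$. For such matrices, the difference of the pseudoinverses is at most $3\max(\|\Phi^+\|,\|(\Phi')^+\|)^2\|\Phi-\Phi'\|$. The difference of the range projections is at most $\|\Phi^+\|\|\Phi-\Phi'\|$. Hence $\Phi^+\approx(\Phi')^+$ and $\Pi\approx\Phi'(\Phi')^+$.

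Next, let $u=(I-\Pi^\circ)\phi(x_i)$. Then $|u|^{-1}\prec1$, and
\[
(\Phi')^+=\begin{pmatrix}(\Phi^\circ)^+\\0\end{pmatrix}+\begin{pmatrix}-(\Phi^\circ)^+\phi(x_i)\\1\end{pmatrix}\frac{u^\top}{|u|^2},\qquad
\Phi'(\Phi')^+=\Pi^\circ+\frac{uu^\top}{|u|^2}.
\]
Write $f'(g_a;b_a)=\e_a\xi_a$, where $\e_a=\operatorname{sign}g_a$ and $\xi_a=f'(|g_a|;b_a)$. The signs $\e_a$ are independent of $(X^\circ,W^\circ,b,(|g_a|)_a)$, and hence of $u$. Lem.~\ref{lem:signs}(b), applied with these signs and $U=(W^\circ)^\top/\sqrt d$, gives
\begin{equation}\label{eq:rankone}
u^\top\Xi W^\circ/\sqrt N\prec\sqrt{d/N}.
\end{equation}

Let $B$ consist of the first $n-1$ rows of $\Phi^+\Xi W^\circ/\sqrt N$. We have shown that
\[
\diag(\tau_j)\,B-(\Phi^\circ)^+\Xi W^\circ/\sqrt N\approx0 .
\]
This difference does not depend on the signs of the examples $x_j$, $j\ne i$. By Lem.~\ref{lem:signs}(b), it remains $\approx0$ after multiplication by $X^\circ$. Together with Eq.~\eqref{eq:T}, this proves Eq.~\eqref{eq:To}.

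In Eq.~\eqref{eq:transverse}, the projection estimate and Eq.~\eqref{eq:rankone} allow us to replace $\Pi$ by $\Pi^\circ$. Lem.~\ref{lem:signs}(c), with the signs $\e_a$, then reduces the left side to
\[
\frac1N\sum_a\xi_a^2(1-\Pi^\circ_{aa})\,w_a^\circ(w_a^\circ)^\top+O_\prec\big(\sqrt{d/N}\big).
\]
Lem.~\ref{lem:neurons} and Eq.~\eqref{eq:weighted} finish the proof.
\end{proof}

\subsection{Covariance of the series}
We can now write
\[
T^\circ=\sum_a\e_aB_a,\qquad B_a=\frac{\xi_a}{\sqrt N}A_a^\circ(w_a^\circ)^\top,
\]
where the signs are independent of the matrices $B_a$.

\begin{lemma}\label{lem:cov}
These matrices satisfy
\begin{equation}\label{eq:cov}
\sum_aB_a^\top B_a\approx\rho^2I,\qquad \sum_aB_aB_a^\top\approx\rho^2I,\qquad \sum_aB_a^2\approx0,\qquad \sup_{|h|=1}\Big\|\sum_ah_aB_a\Big\|_F\approx0 .
\end{equation}
\end{lemma}
\begin{proof}
We drop the superscript $\circ$ and set $D=\diag(\xi_a)$. Note that $\E[\xi_a^2\mid b_a]=\chi(b_a)$ and $\rho^2=\E[\chi\pi]$.

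The first sum is $N^{-1}\sum_a\xi_a^2|A_a|^2w_aw_a^\top$, so its estimate follows from Lem.~\ref{lem:neurons} and Eq.~\eqref{eq:weighted}. The second is $N^{-1}\sum_a\xi_a^2|w_a|^2A_aA_a^\top\approx(d/N)AD^2A^\top$, so its estimate follows from Lems.~\ref{lem:neurons} and \ref{lem:examples}. The third is
\[
N^{-1}A\diag(\xi_a^2\,w_a\cdot A_a)\,W\prec N^{-1}\sqrt{n/d}\,\sqrt N\le d^{-1/2}.
\]

For the last estimate, the linear map $h\mapsto\sum_ah_aB_a$ is $\sum_jM_j$, where
\[
M_jh=N^{-1/2}\,x_j\otimes W^\top D\diag(\Phi^+_{j\cdot})\,h .
\]
This is a Rademacher series in the signs of the examples. Writing $\odot$ for the entrywise product, the Schur product inequality gives
\[
\sum_jM_j^\top M_j=N^{-1}D\big[((\Phi^+)^\top\Phi^+)\odot(WW^\top)\big]D\prec d/N .
\]
For each $j$, the weights $(\Phi^+_{ja})^2$ have maximum $O_\prec(1/d)$ and sum $O_\prec(1)$. Lem.~\ref{lem:signs}(a) thus gives $\sum_a\xi_a^2(\Phi^+_{ja})^2w_aw_a^\top\prec1$, and hence
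\[
\sum_jM_jM_j^\top\prec\|X\|^2/N\prec1/d .
\]
Eq.~\eqref{eq:khintchine} completes the proof.
\end{proof}

\section{Spectrum of the series}\label{sec:series}
\subsection{Comparison with the free model}
We use the following consequences of the spectrum and resolvent comparison theorems in Sec.~2 of~\cite{BvH} (from signs to Gaussians) and Sec.~2 of~\cite{BBvH} (from Gaussians to the free model).

Let $H=H_0+\sum_a\e_aH_a$, with fixed Hermitian $p\times p$ matrices and $p\ge2$. Let $H_\free=H_0\otimes1+\sum_aH_a\otimes\mathsf s_a$, where the $\mathsf s_a$ are free standard semicircular variables with trace $\tau$. Suppose
\[
\Big\|\sum_aH_a^2\Big\|\le C_0,\qquad v:=\sup_{|h|=1}\Big\|\sum_ah_aH_a\Big\|_F\le1 .
\]
The parameters $R$ and $\sigma_*$ of those papers are at most $v$. There is a constant $C$ depending only on $C_0$ such that, for $t\ge1$, with probability at least $1-2pe^{-t}$,
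\begin{equation}\label{eq:inclusion}
\operatorname{sp}(H)\subset\operatorname{sp}(H_\free)+Cv^{1/3}(t+\log p)\,[-1,1].
\end{equation}
Moreover, for $\Im\omega>0$,
\begin{equation}\label{eq:resolvent}
\big\|\E(\omega-H)^{-1}-(\mathrm{id}\otimes\tau)(\omega-H_\free)^{-1}\big\|\le\frac{Cv\log p}{\min(1,\Im\omega)^5}.
\end{equation}
For $\Im Z\succ0$, the matrix $\mathcal G(Z)=(\mathrm{id}\otimes\tau)(Z-\sum_aH_a\otimes\mathsf s_a)^{-1}$ is the unique solution with negative definite imaginary part of
\begin{equation}\label{eq:dyson}
\mathcal G^{-1}=Z-\sum_aH_a\mathcal GH_a ;
\end{equation}
see~\cite{HRS}.

We condition on the $B_a$, on the overwhelming event that the errors in Eq.~\eqref{eq:cov} are at most $d^{-c}$. For the Hermitization of $T^\circ$ in Eq.~\eqref{eq:herm}, we have $H_a=\left(\begin{smallmatrix}0&B_a\\B_a^\top&0\end{smallmatrix}\right)$, so the hypotheses hold with $v\le\sqrt2\,d^{-c}$.

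\subsection{Proof of Theorem~\ref{thm:main}(a)}
Realize $\mathsf s_a=l_a+l_a^*$ on the full Fock space, where $l_a^*l_{a'}=\delta_{aa'}$. Then $T_\free:=\sum_aB_a\otimes\mathsf s_a=Y_++Y_-$, where $Y_+=\sum_aB_a\otimes l_a$ and $Y_-=\sum_aB_a\otimes l_a^*$. These operators satisfy
\[
Y_+^*Y_+=\sum_aB_a^\top B_a\otimes1,\qquad Y_-Y_-^*=\sum_aB_aB_a^\top\otimes1,\qquad Y_-Y_+=\sum_aB_a^2\otimes1 .
\]
By Lem.~\ref{lem:cov}, $\|Y_\pm\|\le\rho+o(1)$ and $\|Y_-Y_+\|=o(1)$. The factorization
\[
z(z-T_\free)=(z-Y_-)(z-Y_+)-Y_-Y_+
\]
shows that $z-T_\free$ has an inverse of norm at most $C(\eta)$ for all $|z|\ge\rho+\eta$.

Apply Eq.~\eqref{eq:inclusion} with $t=(\log d)^2$. At $z=0$, it gives $\|T^\circ\|\le2\rho+o(1)$. At each fixed $z$ with $|z|\ge\rho+\eta$, it gives $s_{\min}(z-T^\circ)\ge1/(2C(\eta))$. Both events are overwhelming. The least singular value is $1$-Lipschitz, so a finite net and the norm bound extend the second estimate to all such $z$, with a smaller constant. Eq.~\eqref{eq:To} transfers both estimates to $T_i$. A union bound over $i$ finishes the proof.\qed

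\subsection{Proof of Theorem~\ref{thm:main}(b)}
Let $\mathsf c$ be a standard circular element. The Brown measure of $\rho\mathsf c$ is uniform on the disc of radius $\rho$. By Girko's Hermitization lemma~\cite[Lem.~4.3]{BC}, it suffices to check two conditions in probability for each fixed $z$. The singular value distribution of $T_i-z$ must converge to that of $\rho\mathsf c-z$, and the logarithm must be uniformly integrable against these distributions.

\paragraph{Convergence of singular values.} Let $Z=\left(\begin{smallmatrix}\omega&z\\\bar z&\omega\end{smallmatrix}\right)$, with $d^{-c'}\le\Im\omega\le1$ for a sufficiently small $c'>0$. The $2\times2$ Cauchy transform $M$ of the Hermitization of $\rho\mathsf c$ satisfies
\begin{equation}\label{eq:circular}
M^{-1}=Z-\rho^2\diag(M_{22},M_{11}),\qquad M_{11}=M_{22},\qquad\|M\|\le1/\Im\omega .
\end{equation}
Identify $M$ and $Z$ with block matrices whose blocks are multiples of the identity. Then
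\[
\sum_aH_aMH_a=\begin{pmatrix}M_{22}\sum_aB_aB_a^\top&M_{21}\sum_aB_a^2\\ M_{12}\sum_a(B_a^\top)^2&M_{11}\sum_aB_a^\top B_a\end{pmatrix}.
\]
By Lem.~\ref{lem:cov}, $M$ solves Eq.~\eqref{eq:dyson} at $Z+E$ for some $E$ with $\|E\|\le Cd^{-c}/\Im\omega$. We argue as in~\cite{HT}. Since $\Im(Z+E)\succeq\Im\omega/2$, uniqueness gives $M=\mathcal G(Z+E)$. The resolvent identity then gives $\|M-\mathcal G(Z)\|\le2\|E\|/(\Im\omega)^2$.

Flipping $\e_a$ changes the normalized trace of $(\omega-H)^{-1}$ by at most $C\|B_a\|/(d(\Im\omega)^2)$, because $B_a$ has rank one. Since $\sum_a\|B_a\|^2=\tr\sum_aB_a^\top B_a\le Cd$, this trace is within $O_\prec(d^{-1/2}(\Im\omega)^{-2})$ of its mean.

Let $m_i(\omega)$ be the normalized trace of the resolvent of the Hermitization of $T_i$. Combining these estimates with Eqs.~\eqref{eq:resolvent} and \eqref{eq:To}, we get
\begin{equation}\label{eq:local}
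m_i(\omega)-M_{11}\prec d^{-c}(\Im\omega)^{-5}.
\end{equation}
This proves the first condition.

For $\omega=\mathrm it$, write $M_{11}=-\mathrm iu$ with $u>0$. Eq.~\eqref{eq:circular} gives
\[
u=\frac{t+\rho^2u}{(t+\rho^2u)^2+|z|^2}\le\frac1{\rho^2u},
\]
so $u\le1/\rho$. Use Eq.~\eqref{eq:local} at dyadic values of $t$. With overwhelming probability, the fraction of singular values of $T_i-z$ below $t$ is at most $Ct$ for all $t\in[d^{-c'},1]$.

\paragraph{The least singular value.} Condition on everything except $G$. By Eq.~\eqref{eq:split},
\[
T_i-z=M_0+\frac\sigma\lambda P_iG\,\Gamma,\qquad \Gamma=(I-\Psi\Psi^+)\nabla\psi(x_i)\big|_{x_i^\perp},
\]
where $M_0$ is fixed. The length $|\Gamma h|$ is the distance from $\nabla\psi(x_i)h$ to the range of $\Psi$. Discarding the coordinates of the linear neurons can only decrease this distance. Thus Eq.~\eqref{eq:transverse} gives
\[
|\Gamma h|\ge|(I-\Pi)\Xi W^\circ h|/\sqrt N\ge c|h| .
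\]
Write $P_iG\,\Gamma=G'(\Gamma^\top\Gamma)^{1/2}$, where $G'$ is a square standard Gaussian matrix of size $d-1$. Since $\lambda\le1$, we have $s_{\min}(T_i-z)\ge c\sigma\,s_{\min}(M_1+G')$ for a fixed complex matrix $M_1$.

Given all rows of $M_1+G'$ but one, choose a complex unit vector orthogonal to them. Its inner product with the remaining row has a real or imaginary part that is Gaussian with variance at least $1/2$. That row is therefore within distance $t$ of the span of the others with probability at most $Ct$. The least singular value is at least $d^{-1/2}$ times the smallest of these distances, so
\[
\mathbb P\big(s_{\min}(M_1+G')\le t\big)\le Cd^{3/2}t .
\]
Since $\sigma\ge d^{-L}$, with probability tending to one we have $s_{\min}(T_i-z)\ge d^{-C}$ for all $i$.

The singular values below any small fixed $t$ now contribute at most $Ct\log(1/t)+Cd^{-c'}\log d$ to the average of $|\log|$. Large singular values are excluded by $\|T_i\|\le C$. This proves the second condition.

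For each $z$, both conditions hold simultaneously for all $i$. They therefore hold for the random index whose eigenvalue distribution is farthest from the limit in the bounded Lipschitz metric. Applying Girko's lemma to that index gives the stated uniformity.\qed

\section{Proof of Theorem~\ref{thm:basin}}\label{sec:basin}
Let $r=(\log d)^{-C_0}$, with $C_0$ to be chosen. The logarithmic exponents hidden in $\prec$ below do not depend on $C_0$. Fix $i$. For a unit vector $x$, write $\Delta=x-x_i$ and
\[
e(x)=\phi(x)-\phi(x_i)-\Xi W\Delta/\sqrt N .
\]

\paragraph{The remainder in feature space.} Suppose $|\Delta|\le r$. Let $S$ be the set of neurons with $|w_a\cdot\Delta|>\sqrt r$ or $|g_a|\le\sqrt r$. The bound on $\|W\|$ and a binomial tail bound give $|S|\le CN\sqrt r$, for all such $x$ at once.

Outside $S$, the preactivation does not change sign, so $\sqrt N|e_a(x)|\le L\sqrt r\,|w_a\cdot\Delta|$. On $S$, we use $\sqrt N|e_a(x)|\le2L|w_a\cdot\Delta|$ and Eq.~\eqref{eq:subsets}. Since $d/N\le\sqrt r$ for large $d$, we obtain
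\[
e(x)\prec r^{1/4}|\Delta|\qquad\text{uniformly over }|\Delta|\le r .
\]

\paragraph{The remainder after decoding.} The vector $\Phi^+e(x)$ does not depend on the signs of the examples other than $x_i$. Apply Lem.~\ref{lem:signs}(b) to these vectors, with $x$ ranging over an $N^{-20}$-net of the sphere. The map $x\mapsto Ae(x)$ has Lipschitz constant $O_\prec(\sqrt N)$. Hence, uniformly on the sphere,
\[
Ae(x)\prec|e(x)|+N^{-19}.
\]
It follows that $Ae(x)\prec r^{1/4}|\Delta|$ for $N^{-10}\le|\Delta|\le r$.

For smaller $\Delta$, we work on the event $\min_{a,j}|w_a\cdot x_j|\ge N^{-3}$, which has probability $1-O(1/N)$. No preactivation then changes sign, so $|e(x)|\le C\sqrt N|\Delta|^2$. The same conclusion follows from $A\prec\sqrt N$. Eq.~\eqref{eq:split} and the Lipschitz bound on $y_0$ now give, for all $|\Delta|\le r$,
\begin{equation}\label{eq:taylor}
y(x)-x=(\nabla y(x_i)-I)\Delta+O_\prec(\lambda r^{1/4}|\Delta|).
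\end{equation}

\paragraph{Contraction.} Use the chart $x=(x_i+h)/\theta$, where $h\perp x_i$ and $\theta=(1+|h|^2)^{1/2}$. Then $\Delta=h+O(|h|^2)$, and the coordinate of $\mathcal R(x)$ is
\[
h'=\frac{h+\theta P_i(y(x)-x)}{1+\theta\,x_i\cdot(y(x)-x)} .
\]
By Eqs.~\eqref{eq:T} and \eqref{eq:taylor},
\[
h'=(1-\lambda)h+\lambda T_ih+O_\prec(\lambda r^{1/4}|h|).
\]
Fix $\rho''\in(\rho,\rho')$. Thm.~\ref{thm:main}(a) and Cauchy's integral formula give $\|T_i^t\|\le C(\rho'')^t$ for all $t$. The norm $|h|_*=\sup_{t\ge0}|T_i^th|/(\rho'')^t$ therefore satisfies
\[
|h|\le|h|_*\le C|h|,\qquad |T_ih|_*\le\rho''|h|_* .
\]
Choose $C_0$ so large that $r^{1/4}$ dominates the logarithmic factors in the error. With probability tending to one, for all $i$ and all $|\Delta|\le r$,
\[
|h'|_*\le\big(1-\lambda(1-\rho')\big)|h|_* .
\]
An orbit that starts with $|h|\le r/C$ stays in this region, and the first claim follows.

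For the second claim, $\Phi^+\phi(x)\prec1$ uniformly in $x$, and this vector does not depend on the signs of the examples. The same net argument gives $\sup_{|x|=1}|A\phi(x)|\prec1$. Eq.~\eqref{eq:split} then yields $\sup_{|x|=1}|y(x)-x|\prec\lambda$.\qed

\end{document}
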